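# How many Hankel SVDs does it take to learn a system with long memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee showed that a partially observed linear system of order $d$ and memory length $L$ can be learned from $T$ samples with $\mathcal H_2$ error $\widetilde O(\sqrt{d/T})$, by truncating the SVDs of about $\log_2L$ Hankel matrices. Classical realization algorithms use one SVD, but allow the matrix to be weighted. We determine what $K$ SVDs can achieve with arbitrary, adaptively chosen weights, among methods that either discard singular values at the noise level or tolerate perturbations below it. For fixed order, the optimal error is $\widetilde\Theta\big(L^{1/(4K+2)}/\sqrt T\big)$. Thus one SVD reduces the memory factor from $L^{1/2}$ to $L^{1/6}$ and no further, and $\Theta(\log L/\log\log L)$ SVDs are necessary and sufficient for a polylogarithmic factor. The lower bound rests on a structural fact: every weighting of a Hankel matrix is tuned to a single timescale at each frequency.

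## 1 Introduction

We study the estimation of the impulse response of an unknown stable system

$$x(t)=\mathsf Ax(t-1)+\mathsf Bu(t-1),\qquad y(t)=\mathsf Cx(t)+\mathsf Du(t)+\eta(t)\tag{1}$$

from one record of inputs $u(t)\in\mathbb R^{d_u}$ and outputs $y(t)\in\mathbb R^{d_y}$. The state $x(t)\in\mathbb R^d$ is hidden, and $\eta$ is Gaussian noise.

If the response lasts $L$ steps, least squares has error of order $\sqrt{L/T}$, however small $d$ is. Lee [Lee20] removed the polynomial dependence on $L$ by de-noising Hankel matrices of sizes $1,2,4,\dots,L$. His analysis needs many sizes because an $\ell\times\ell$ Hankel matrix emphasizes times of order $\ell$.

That explanation concerns unweighted matrices. In subspace identification one usually multiplies the Hankel matrix on both sides by weights before taking the SVD. This preserves low rank, and it can shift the emphasis across both time and frequency. There are even weights that make the Frobenius norm of the matrix equivalent to the $\mathcal H_2$ norm of the system. One might expect such a weighting to replace all the scales.

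**Question:** Is multi-scale approximation necessary? What is the best error obtainable from $K$ weighted Hankel SVDs?

We show that the memory factor is $L^{1/(4K+2)}$, up to logarithms. The upper bound uses diagonal weights $i^{-1/4}$ and leaves an initial segment of the response to least squares. The lower bound allows all weights, arbitrary nonlinear processing of the matrices, and a final linear regression on the raw data. It already holds for scalar systems of order two.

The main step is to find a pole that is hidden from all $K$ matrices at once. A subharmonicity argument assigns to each weighting a preferred timescale at each frequency. We then follow a Brownian motion in the unit disc from fast poles toward slow ones, and bound how far each new weighting can extend the range of visible poles.

### 1.1 Notation

**Norms.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. For a sequence, $\|F\|_{\mathsf F}^2=\sum_t\|F(t)\|_{\mathsf F}^2$ is its squared $\mathcal H_2$ norm, and $\|F\|_{\mathcal H_\infty}$ is the norm of convolution with $F$. The matrix $\operatorname{Hankel}(F)$ has blocks $F(i+j-1)$.

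**The disc.** Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. The Poisson integral of $Y\in L^1(\mathbb T)$ at $z\in\mathbb D$ is $P_z[Y]$. Hyperbolic distance refers to the metric $2|dz|/(1-|z|^2)$. The *log-timescale* and the unit-norm *mode* of a pole $z$ are

$$s(z)=\log\frac1{1-|z|^2},\qquad e_z(t)=\sqrt{1-|z|^2}\,z^{t-1}\quad(t\ge1),\qquad e_z(0)=0 .$$

**Constants.** The letters $c,C$ denote positive absolute constants. Throughout, $L$ is larger than an absolute constant, $S=\log L$, and $1\le K\le S$.

## 2 Main results

**Problem 2.1.** The system (1) starts at rest and is observed for $0\le t<T$, with iid $\eta(t)\sim N(0,\sigma^2I)$. Estimate, in $\mathcal H_2$ norm, the impulse response $F^*(0)=\mathsf D$, $F^*(t)=\mathsf{CA}^{t-1}\mathsf B$.

Let $U$ have rows $(u(t)^\top,\dots,u(t-2L+1)^\top)$, where $u(t)=0$ for $t<0$. We fix any input satisfying

$$\tfrac T2I\preceq U^\top U\preceq 2TI.\tag{2}$$

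A standard Gaussian input satisfies (2) with probability $1-\delta$ once $T\ge CLd_u\log(Ld_u/\delta)$ [Lee20, Theorem A.2]. We put $\tau=\sigma/\sqrt T$ and let $F$ be the least squares estimate of $F^*$ on $[0,2L-1]$.

| Method | Hankel SVDs | Error divided by $\tau$ |
|---|---|---|
| Least squares [OO19] | $0$ | $L^{1/2}$ |
| Multi-scale SVD [Lee20] | $\log_2L+1$ | $1$ |
| Algorithm 1 (Theorem 2.2) | $K$ | $L^{1/(4K+2)}$ |
| Lower bound (Theorem 2.5) | $K$ | $L^{1/(4K+2)}$ |

*Table 1. Dependence on memory, with dimensions fixed and logarithms suppressed.*

> **Algorithm 1** (weighted Hankel SVD at $K$ scales)
>
> 1. Let $\Lambda=L^{1/(4K+2)}$ and $\ell_k=\Lambda^{4k+2}$ for $0\le k\le K$, so that $\ell_K=L$.
> 2. Set $\widetilde F(t)=F(t)$ for $t\le\ell_0$, and $\widetilde F(t)=0$ for $t>L$.
> 3. For $k=1,\dots,K$, let $w_k(i)=\max(i,\ell_{k-1})^{-1/4}$, and let $R_k$ be the rank-$d$ SVD of
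> $$\Gamma_k(F)=\big[w_k(i)\,w_k(j)\,F(i+j-1)\big]_{1\le i,j\le\ell_k}.$$
> 4. For $\ell_{k-1}<t\le\ell_k$, set $\displaystyle\widetilde F(t)=\frac1t\sum_{i+j-1=t}\frac{(R_k)_{ij}}{w_k(i)w_k(j)}$.

**Theorem 2.2.** *Let $\varepsilon_{\rm trunc}=\sqrt{d_u}\,\|F^*\mathbb 1_{[2L,\infty)}\|_{\mathcal H_\infty}$ and $0<\delta\le\frac12$. With probability at least $1-\delta$,*

$$\|\widetilde F-F^*\|_{\mathsf F}\le C\tau\Big(L^{\frac1{4K+2}}\sqrt{d_ud_y+Kd(d_u+d_y)}+\sqrt{Kd\log\tfrac L\delta}\Big)+C\sqrt K\,\varepsilon_{\rm trunc}+\|F^*\mathbb 1_{(L,\infty)}\|_{\mathsf F}.$$

For a scalar system, constant $\delta$ and $K=\lceil\log L/(2\log\log L)\rceil$, the first term is $O(\tau\sqrt d\,\log L/\sqrt{\log\log L})$. This is smaller than the $O(\tau\sqrt d\,\log L)$ of [Lee20], and it uses fewer SVDs.

For the lower bound let $d_u=d_y=1$. Let $\mathcal S_d$ be the set of responses of stable systems of order at most $d$ with $\sum_{t>L}|F^*(t)|\le\tau$.

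**Definition 2.3.** A *lift* is a linear map $\Gamma(F)=\sum_{t=1}^{2L-1}F(t)G_t$, with real matrices $G_t$ of any common size, such that $G(z)=\sum_tG_tz^{t-1}$ has rank at most one for every $z\in\mathbb C$. Its *noise level* is $\nu(\Gamma)=\sqrt{\nu_1\nu_2}$, where

$$\nu_1^2=\Big\|\sum_tG_tG_t^\top\Big\|,\qquad\nu_2^2=\Big\|\sum_tG_t^\top G_t\Big\|.$$

Every map $F\mapsto W_1\operatorname{Hankel}(F)W_2$ is a lift, whatever the shape and the weights. For white noise $g$ we have $\mathbb E\|\Gamma(g)\|^2\ge\max(\nu_1^2,\nu_2^2)\ge\nu^2$. An unweighted $n_1\times n_2$ Hankel matrix has $\nu=(n_1n_2)^{1/4}$.

**Definition 2.4.** Fix $0<\varepsilon\le1$. A *$K$-SVD method* runs for $K$ rounds. In round $k$ it chooses a lift $\Gamma_k$, based on $M_1,\dots,M_{k-1}$, and receives a matrix $M_k$. It then outputs $\Pi y+\psi$, where the linear map $\Pi$ and the sequence $\psi$ are arbitrary Borel functions of the *transcript* $(M_1,\dots,M_K)$. All choices may depend on $u,\sigma,d,L$. There are two versions.

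* **Thresholded.** The method also chooses $\theta_k$, and $M_k$ is the part of the exact SVD of $\Gamma_k(F)$ with singular values above $\theta_k$. The threshold must clear the noise: with the lift and threshold held fixed and $F^*=0$,
$$\mathbb P\big(\|\Gamma_k(F)\|>\theta_k-\varepsilon\tau\nu(\Gamma_k)\big)\le 1/(400K).$$
* **Tolerant.** $M_k$ is any matrix with $\|M_k-\Gamma_k(F)\|_{\mathsf F}\le\varepsilon\tau\nu(\Gamma_k)$. The error of the method is the supremum over all such transcripts.

A tolerant method may truncate at any rank, average diagonals, run Ho–Kalman, or extract poles and refit their residues to $y$. An analysis that uses only an operator-norm bound on each noise matrix, as in [Lee20], survives the perturbation with a change of constants.

Our main theorem shows that no choice of weights improves the exponent in Theorem 2.2.

**Theorem 2.5.** *For every $K$-SVD method there is $F^*\in\mathcal S_2$ on which, with probability at least $cp$, the $\mathcal H_2$ error is at least*

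$$\frac{c\,p\,\varepsilon}{\sqrt K}\Big(\frac L{\log^2L}\Big)^{\frac1{4K+2}}\tau .$$

*Here $p=1$ for thresholded methods and for tolerant methods whose lifts are fixed in advance. For general tolerant methods, $p=\log^{-10}L$.*

**Corollary 2.6.** *Fix $d\ge2$ and $\varepsilon$. In either version, the smallest error that a $K$-SVD method can guarantee on $\mathcal S_d$ with probability $1-1/L$ is $\tau L^{1/(4K+2)}$, up to a factor $\log^{O(1)}L$. In particular, error $\tau\log^{O(1)}L$ is attainable if and only if $K=\Omega(\log L/\log\log L)$.*

**Remark 1.** Theorem 2.5 concerns a class of algorithms and is not an information-theoretic bound. Some restriction like those in Definition 2.4 is unavoidable: one exact Hankel matrix reveals $F(1),\dots,F(2L-1)$, after which $\psi$ could compute any number of further SVDs.

The obstruction itself is deterministic and does not involve Definition 2.4. For $\zeta\in\mathbb T$ and $1\le m\le\sqrt L$, let

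$$Q(\zeta,m)=\{z\in\mathbb D:\ |z-\zeta|\le1/m,\ \ 1-|z|^2\ge6S/L\}.$$

**Theorem 2.7 (hidden modes).** *For any lifts $\Gamma_1,\dots,\Gamma_K$ there is $z\in Q(\zeta,m)$ with*

$$\|\Gamma_k(e_z)\|_{\mathsf F}\le28\Big(\frac{mS^2}L\Big)^{\frac1{4K}}\nu(\Gamma_k)\qquad\text{for all }k.\tag{3}$$

*Moreover, there is a probability measure on $Q(\zeta,m)$, not depending on the lifts, under which (3) has probability at least $\beta=cS^{-5}$.*

The proofs are in Section 4, with one concentration estimate in Appendix A. Appendix B states the standard facts we use.

## 3 Related work

### 3.1 Subspace identification and weighting

Realization from a Hankel matrix goes back to [HK66], and its SVD form to [Kun78]. Van Overschee and De Moor [VD95] showed that several standard subspace algorithms differ only in their two weighting matrices. Weights have mostly been compared by asymptotic variance for a fixed system [BL02]. That comparison does not see the effect studied here, which comes from modes whose amplitude shrinks with $T$.

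Finite-sample upper bounds appear in [OO19, SRD19] and, for weighted methods, in [HZR+25]. The closest work is [Lee20]. Algorithm 1 takes from it the division into time windows, the de-noising step and the diagonal averaging. The lower bound in [Lee20] counts parameters and does not involve $L$. We know of no earlier lower bound that is uniform over weights, or of a trade-off between error and the number of SVDs.

Power-weighted Hankel matrices are classical in operator theory [Pel03]. Choosing weights so that a matrix norm imitates the Euclidean norm of the sequence is an idea from singular spectrum analysis [GZ16, ZG17].

### 3.2 Other estimators and lower-bound techniques

Convex programs over adaptive filters also give polylogarithmic dependence on the length of a signal obeying a linear recurrence [Ost24]. They do not work through weighted SVDs, so Theorem 2.5 does not restrict them.

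For matrices with independent noise, $(n_1n_2)^{1/4}$ is the scale at which singular vectors start to correlate with a rank-one signal [BN12, CZ18]. This motivates the geometric mean in Definition 2.3. The tolerant model is patterned on statistical queries [Kea98]. The last step of our lower bound adapts the fact that linear estimators cannot exploit sparsity [DLM90].

## 4 Proofs of the main theorems

### 4.1 One timescale per frequency

The lower bound depends on the following lemma. It says that a lift prefers the log-timescale $Y(\zeta)$ at frequency $\zeta$, and attenuates a mode exponentially in its average distance from that preference.

**Lemma 4.1.** *Let $\Gamma\ne0$ be a lift with noise level $\nu$, and let $Y=\log(\|G\|^2/\nu^2)$ on $\mathbb T$. For every $z\in\mathbb D$,*

$$\|\Gamma(e_z)\|_{\mathsf F}\le5\nu\exp\Big(-\tfrac12P_z\big[\,|Y-s(z)|\,\big]\Big).$$

*Proof.* Since $\|G\|^2=\|G\|_{\mathsf F}^2$ is a nonzero trigonometric polynomial, $Y$ is integrable. Scale so that $\nu_1\nu_2=1$, and write $s=s(z)$. Choose unit vectors with $|\mathbf p^*G(z)\mathbf q|=\|G(z)\|$. On $\mathbb T$ define

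$$\gamma_1=\frac{\|\mathbf p^*G\|^2}{\nu_1^2e^s},\qquad\gamma_2=\frac{\|G\mathbf q\|^2}{\nu_2^2e^s}.$$

By Parseval, each $\gamma_i$ has mean at most $e^{-s}$. The Poisson kernel at $z$ is at most $4e^s$, so $P_z[\gamma_i]\le4$.

A matrix of rank at most one satisfies $|\mathbf p^*G\mathbf q|\,\|G\|=\|\mathbf p^*G\|\,\|G\mathbf q\|$. Hence, almost everywhere on $\mathbb T$,

$$|\mathbf p^*G\mathbf q|^2\le\min\big(e^Y,\ \gamma_1\gamma_2e^{2s-Y}\big)\le(1+\gamma_1)(1+\gamma_2)\,e^{s-|Y-s|}.\tag{4}$$

The function $\log|\mathbf p^*G\mathbf q|^2$ is subharmonic, and Jensen's inequality gives $P_z[\log(1+\gamma_i)]\le\log5$. Therefore

$$\log\|G(z)\|^2\le s-P_z[|Y-s|]+2\log5 .$$

The lemma follows because $\|\Gamma(e_z)\|_{\mathsf F}^2=e^{-s}\|G(z)\|^2$. ∎

**Remark 2.** Merging the $K$ matrices into one of higher rank still leaves hidden modes. Suppose only that $\operatorname{rank}G(z)\le K$, with singular values $\nu e^{Y_k/2}$ on $\mathbb T$. Applying (4) to each term of the SVD of $G(\zeta)$ gives

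$$\|\Gamma(e_z)\|\le5K\nu\exp\big(-\tfrac12P_z[\min_k|Y_k-s(z)|]\big).$$

A uniform point of $[0,S]$ has mean distance at least $S/(4K)$ from any $K$ points. Averaging over $\arg z$ and over $s(z)\in[0,S]$ therefore yields a pole with $\|\Gamma(e_z)\|\le5K\nu L^{-1/(8K)}$.

### 4.2 Hiding a mode from $K$ lifts

Averaging loses a factor of two in the exponent. To get the sharp value we use the continuity of Brownian paths. For real $Y_1,\dots,Y_K\in L^1(\mathbb T)$, define the continuous functions

$$\mu_k(z)=P_z[|Y_k-s(z)|],\qquad\mu=\min_k\mu_k .$$

**Lemma 4.2.** *Let $\Omega$ be open with $\overline\Omega\subset\mathbb D$, and suppose $\mu\le h$ on $\overline\Omega$. Let $Z$ be the exit point from $\Omega$ of Brownian motion started at $z_0\in\Omega$. Then*

$$\mathbb E\,s(Z)\le s(z_0)+2Kh .$$

*Proof.* The closed sets $E_k=\{\mu_k\le h\}\cap\overline\Omega$ cover $\overline\Omega$. For a nonempty index set $J$, let

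$$H_J(z)=P_z\big[\max_{k\in J}Y_k\big].$$

This function is harmonic, and bounded on $\overline\Omega$.

Start with $J=\{k\}$, where $z_0\in E_k$. Then $H_J(z_0)\le s(z_0)+h$. Add each other index $k$ to $J$ when the path first hits $E_k$, treating ties one at a time.

Suppose $k$ is added at the point $z$. Then $z$ also lies in $E_j$ for some $j$ already in $J$. At time zero this holds by the choice of the first index. At a later time it holds because the earlier path lies in the closed set $\bigcup_{j\in J}E_j$. Consequently

$$H_{J\cup\{k\}}(z)-H_J(z)\le P_z[|Y_k-Y_j|]\le\mu_k(z)+\mu_j(z)\le2h .$$

There are at most $K-1$ additions. Between them, $H_J$ evaluated along the path is a bounded martingale. By optional stopping, the final set $J$ satisfies $\mathbb EH_J(Z)\le s(z_0)+(2K-1)h$. Finally, $Z\in E_j$ for some $j\in J$, so $s(Z)\le P_Z[Y_j]+h\le H_J(Z)+h$. ∎

*Proof of Theorem 2.7.* A zero lift satisfies (3) everywhere, so we may replace it by any nonzero lift. Let $Y_k$ be the function from Lemma 4.1 for $\Gamma_k$. Write $Q=Q(\zeta,m)$, and put

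$$s_1=\log\frac L{6S},\qquad z_0=\Big(1-\frac1{mS}\Big)\zeta,\qquad h=\frac{s_1-\log(mS)-3}{2K}.$$

Then $0<h\le S/2$ and $s(z_0)\le\log(mS)<s_1$. Since $5e^{1/2}(6e^3)^{1/4}<28$, Lemma 4.1 gives (3) wherever $\mu\ge h-1$.

*Existence.* We claim that Brownian motion from $z_0$ hits $Q\cap\{\mu\ge h\}$ before leaving $\mathbb D$ with probability at least $1/S$. This is clear if $\mu(z_0)\ge h$. Otherwise apply Lemma 4.2 to

$$\Omega=\{z\in\mathbb D:\ |z-\zeta|<1/m,\ s(z)<s_1,\ \mu(z)<h\}.$$

The set $\Omega$ lies in a half-disc of radius $1/m$ whose diameter is tangent to $\mathbb T$ at $\zeta$. By Fact B.1, $\mathbb P(|Z-\zeta|=1/m)\le2/S$. Let $q=\mathbb P(\mu(Z)=h)$. Outside these two events $s(Z)=s_1$, and $s\ge0$ everywhere. Hence

$$s_1(1-2/S-q)\le\mathbb E\,s(Z)\le s(z_0)+2Kh\le s_1-3 .$$

Since $s_1\le S$, we get $q\ge1/S$. This proves the claim and the first assertion.

*The measure.* Let $\mathcal N$ be a maximal $1/S$-separated subset of $Q$ in the hyperbolic metric. Give each $z\in\mathcal N$ mass proportional to $1-|z|^2$.

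The hyperbolic balls of radius $1/(2S)$ about these points are disjoint, and each has Euclidean area at least $c(1-|z|^2)^2/S^2$. They lie in $\{|z-\zeta|\le C/m,\ s(z)\le S+1\}$, where the area integral of $(1-|z|^2)^{-1}$ is at most $CS/m$. Thus

$$\sum_{z\in\mathcal N}(1-|z|^2)\le CS^3/m.\tag{5}$$

The function $s$ is $1$-Lipschitz in the hyperbolic metric. If $\mu(z')\ge h$ and $z$ is within distance $1/S$ of $z'$, Harnack's inequality gives

$$\mu(z)\ge e^{-1/S}h-1/S\ge h-1 .$$

So $Q\cap\{\mu\ge h\}$ is covered by the balls of radius $1/S$ about the points of $\mathcal N'=\mathcal N\cap\{\mu\ge h-1\}$.

For $z\in\mathcal N'$, consider the positive harmonic function $z'\mapsto\operatorname{Re}\frac{1+\bar zz'}{1-\bar zz'}$. It is at most $2mS$ at $z_0$, and at least $c/(1-|z|^2)$ on the ball about $z$. By optional stopping, the path hits this ball with probability at most $CmS(1-|z|^2)$. The claim and a union bound now give

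$$\sum_{z\in\mathcal N'}(1-|z|^2)\ge c/(mS^2).$$

Dividing by (5) completes the proof. ∎

### 4.3 From hidden modes to estimation error

A method can recover a hidden mode only through its linear part $\Pi$. If $\Pi$ passes $m$ well-separated hidden modes, it also passes noise of size about $\sqrt m$. Balancing this against (3) gives the exponent $1/(4K+2)$.

*Proof of Theorem 2.5.* Rescale so that $\tau=1$. We regard the data as $\bar y=y/\sqrt T$, whose noise is $N(0,I_T)$, and let $\Pi$ act on $\bar y$. Then $F=\mathcal L\bar y$, where $\mathcal L=\sqrt T(U^\top U)^{-1}U^\top$ has norm at most $\sqrt2$.

Let $p_0=1$ in the cases where $p=1$, and $p_0=\beta^2/2$ otherwise. Put

$$\Lambda_0=(L/S^2)^{\frac1{4K+2}},\qquad a=\frac{\varepsilon\Lambda_0}{58},\qquad\delta_0=\frac{p_0}{400},\qquad m=\Big\lfloor\frac{\delta_0a^2}K\Big\rfloor .$$

If $m=0$, it is enough to prove a constant lower bound. The responses $0$ and $\mathbb 1_{\{1\}}$ give data distributions with Kullback–Leibler divergence at most $1$. By Pinsker's inequality, every estimator has error at least $1/2$ with probability at least $1/8$ on one of them. So assume $m\ge1$. Since $m\le\Lambda_0^2\le\sqrt L$, the right side of (3) is at most $28\nu(\Gamma_k)/\Lambda_0$.

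**Step 1: real modes.** For $z\in Q(\zeta,m)$, let $\phi_z$ be whichever of $\operatorname{Re}e_z$ and $\operatorname{Im}e_z$ has the larger norm. It has order at most two and norm at least $1/\sqrt2$. Since $|z|^L\le L^{-3}$, we have $\sum_{t>L}|\phi_z(t)|\le L^{-2}$, and so $a\phi_z\in\mathcal S_2$.

The noiseless data of $\phi_z$ are $v_z=T^{-1/2}(\phi_z*u)|_{[0,T)}$. Let $\phi_z'$ be the restriction of $\phi_z$ to $[0,2L-1]$. By (2),

$$\|v_z-T^{-1/2}U\phi'_z\|\le\sqrt2L^{-2},\qquad\|\mathcal Lv_z-\phi'_z\|\le2L^{-2}.\tag{6}$$

Every lift satisfies $\|\Gamma(f)\|_{\mathsf F}\le\sqrt{2L}\,\nu\|f\|$. Indeed, by interpolation the $G_t$ are linear combinations of $2L-1$ rank-one values of $G$. Both sums in Definition 2.3 therefore have rank below $2L$, and $\sum_t\|G_t\|_{\mathsf F}^2\le2L\min(\nu_1^2,\nu_2^2)$.

Combining this with (6), we see that (3) implies

$$\|\Gamma_k(\mathcal Lv_z)\|_{\mathsf F}\le\frac{29\,\nu(\Gamma_k)}{\Lambda_0}=\frac{\varepsilon\,\nu(\Gamma_k)}{2a}.\tag{7}$$

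We call $z$ *hidden from* $\Gamma_k$ if (7) holds.

Let $Q_j=Q(e^{2\pi ij/m},m)$ for $1\le j\le m$. Take any $z_j\in Q_j$ and write $v_j=v_{z_j}$. A Carleson box of side $\ell$ contains $O(1+m\ell)$ of these points, and each of those has $1-|z_j|^2\le2\min(\ell,1/m)$. Fact B.2 then gives $\sum_j\phi_{z_j}\phi_{z_j}^\top\preceq CI$. By (2) and (6), there is an absolute constant $\kappa\in(0,1]$ with

$$\kappa^2\sum_jv_jv_j^\top\preceq\tfrac14I.\tag{8}$$

**Step 2: a common transcript.** We will draw the $z_j\in Q_j$ independently. Given them, draw independent vectors $g\sim N(0,I_m)$ and $\xi_0\sim N(0,I-\kappa^2\sum_jv_jv_j^\top)$. Then

$$\xi=\xi_0+\kappa\sum_jg_jv_j$$

is standard Gaussian and independent of the poles. We construct a transcript and a set $\mathcal I\subseteq\{1,\dots,m\}$ with three properties.

1. Conditionally on the poles, $\xi_0$, $\mathcal I$, $(g_j)_{j\notin\mathcal I}$ and the transcript, the variables $(g_j)_{j\in\mathcal I}$ are iid standard Gaussian.
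2. $\mathbb P(j\in\mathcal I)\ge p_0$ for every $j$.
3. With probability at least $1-\delta_0$, the transcript is valid for the data $\xi$, and also for $\xi+av_j$ for every $j\in\mathcal I$.

*Thresholded methods.* Consider the lifts chosen when every answer is zero. By Theorem 2.7, fix $z_j\in Q_j$ hidden from all of them. Take the zero transcript and $\mathcal I=\{1,\dots,m\}$. Properties 1 and 2 are immediate. Property 3 follows from (7), the condition on the thresholds and a union bound.

*Tolerant methods.* If the lifts are fixed in advance, fix $z_j$ hidden from all of them. Otherwise draw $z_j$ from the measure of Theorem 2.7 on $Q_j$. Start with $\mathcal I_0=\{1,\dots,m\}$. When the method chooses $\Gamma_k$, let $\mathcal I_k$ consist of those $j\in\mathcal I_{k-1}$ for which $z_j$ is hidden from $\Gamma_k$, and answer

$$M_k=\Gamma_k\mathcal L\Big(\xi_0+\kappa\sum_{j\notin\mathcal I_k}g_jv_j\Big).$$

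Let $\mathcal I=\mathcal I_K$. The construction reads $g_j$ only after $j$ has been removed. This proves property 1, and its analogue after each round.

By (7), the conditional second moment of $\|M_k-\Gamma_k(\mathcal L\xi)\|_{\mathsf F}$ is therefore at most $m(\varepsilon\nu(\Gamma_k)/2a)^2$. This norm exceeds $\varepsilon\nu(\Gamma_k)/2$ with probability at most $m/a^2\le\delta_0/K$. Adding $av_j$ to the data, for $j\in\mathcal I$, changes it by at most another $\varepsilon\nu(\Gamma_k)/2$. This proves property 3.

Property 2 is immediate for fixed lifts. In general, fix $j$ and consider the modified run in which $j$ is never removed. Its lifts are functions of $\xi_0$ and $(z_i,g_i)_{i\ne j}$. Let $E$ be the event that $z_j$ is hidden from all of them. On $E$ the two runs coincide, so $j\in\mathcal I$.

Let $\mathbb Q$ be the law obtained by giving $\xi_0$ the covariance $\Sigma_j=I-\kappa^2\sum_{i\ne j}v_iv_i^\top$ instead. Under $\mathbb Q$ the modified run is independent of $z_j$, so $\mathbb Q(E)\ge\beta$ by Theorem 2.7. Given the poles, the two laws of $\xi_0$ differ after whitening in only one coordinate. There the variances are $1$ under $\mathbb Q$ and $1-\vartheta$ under $\mathbb P$, where $\vartheta=\kappa^2v_j^\top\Sigma_j^{-1}v_j\le1/3$ by (8). A Gaussian integral gives

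$$\mathbb E\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]=\mathbb E\,\frac{1-\vartheta}{\sqrt{1-2\vartheta}}\le2 .$$

By Cauchy–Schwarz, $\mathbb P(E)\ge\mathbb Q(E)^2/2\ge p_0$.

**Step 3: bias against variance.** Let $\rho=\kappa\sqrt{p_0m}/6$, and note that $\rho\le a/10$. Suppose that for every $F^*\in\mathcal S_2$ the error exceeds $\rho$ with probability at most $\delta_0$. Let $\Pi,\psi$ be the coefficients chosen on our transcript.

Apply the supposition to $0$ and to $a\phi_{z_j}$. By properties 2 and 3, with probability at least $p_0-3\delta_0\ge p_0/2$ we have

$$j\in\mathcal I,\qquad\|\Pi\xi+\psi\|\le\rho,\qquad\|\Pi(\xi+av_j)+\psi-a\phi_{z_j}\|\le\rho .$$

On this event $\|\Pi v_j\|\ge1/\sqrt2-2\rho/a\ge1/2$. So the number of $j\in\mathcal I$ with $\|\Pi v_j\|\ge1/2$ has mean at least $p_0m/2$. Being at most $m$, it is at least $p_0m/4$ with probability at least $p_0/4$.

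Let $\xi_1=\kappa\sum_{j\in\mathcal I}g_jv_j$. On the last event, property 1 shows that $\Pi\xi_1$ is conditionally a centered Gaussian vector with second moment at least $\kappa^2p_0m/16>2\rho^2$. By Fact B.3,

$$\mathbb P(\|\Pi\xi_1\|>\rho)\ge p_0/48 .$$

Property 1 also shows that $(\Pi,\psi,\xi-2\xi_1)$ has the same law as $(\Pi,\psi,\xi)$. Hence, with probability at least $1-4\delta_0$, both $\Pi\xi+\psi$ and $\Pi(\xi-2\xi_1)+\psi$ have norm at most $\rho$. Subtracting gives

$$\mathbb P(\|\Pi\xi_1\|>\rho)\le4\delta_0=p_0/100,$$

a contradiction. So some $F^*\in\mathcal S_2$ has error above $\rho\ge cp_0\varepsilon\Lambda_0/\sqrt K$ with probability above $\delta_0$. ∎

### 4.4 Analysis of Algorithm 1

From here on, $\Gamma_k$ denotes the map in Algorithm 1. Its window spans a ratio $\Lambda^4$ of timescales, and the next lemma shows that the noise costs only the fourth root of this ratio.

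**Lemma 4.3.** *Let the entries of $X(1),\dots,X(2L-1)\in\mathbb R^{d_y\times d_u}$ be jointly centered Gaussian with covariance at most the identity. With probability at least $1-\delta$, for all $k$,*

$$\|\Gamma_k(X)\|\le C\Big(\Lambda\sqrt{d_u+d_y}+\sqrt{\log(L/\delta)}\Big).$$

*Proof of Theorem 2.2.* On $[0,2L-1]$ write $F=F^*+X+b$, where $X$ comes from the noise and $b$ from the tail of $F^*$. By (2), $X$ is centered Gaussian with covariance at most $2\tau^2I$. Also $\|u\|^2\le2Td_u$, so

$$\|b\|_{\mathsf F}\le\sqrt{2/T}\,\|F^*\mathbb 1_{[2L,\infty)}\|_{\mathcal H_\infty}\|u\|\le2\varepsilon_{\rm trunc}.$$

Since $\sum_{i+j-1=t}(ij)^{-1/2}\le4$ for every $t$, we get $\|\Gamma_k(b)\|_{\mathsf F}\le4\varepsilon_{\rm trunc}$.

Let $D_k=R_k-\Gamma_k(F^*)$. The matrix $\Gamma_k(F^*)$ has rank at most $d$, so the optimality of $R_k$ in Frobenius norm gives $\|D_k\|_{\mathsf F}^2\le2\langle D_k,\Gamma_k(X+b)\rangle$. Since $\operatorname{rank}D_k\le2d$,

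$$\|D_k\|_{\mathsf F}\le2\sqrt{2d}\,\|\Gamma_k(X)\|+8\varepsilon_{\rm trunc}.\tag{9}$$

For $\ell_{k-1}<t\le\ell_k$, each of the $t$ pairs with $i+j-1=t$ has $w_k(i)w_k(j)\ge t^{-1/2}$. By convexity,

$$\|\widetilde F(t)-F^*(t)\|_{\mathsf F}^2\le\sum_{i+j-1=t}\|(D_k)_{ij}\|_{\mathsf F}^2 .$$

The squared error on $(\ell_0,L]$ is therefore at most $\sum_k\|D_k\|_{\mathsf F}^2$, which (9) and Lemma 4.3 control.

The interval $[0,\ell_0]$ contains at most $2\Lambda^2$ times. By Gaussian concentration, with probability $1-\delta/2$ the error there is at most

$$C\tau\big(\Lambda\sqrt{d_ud_y}+\sqrt{\log(2/\delta)}\big)+2\varepsilon_{\rm trunc}.$$

Adding the error on $(L,\infty)$ proves the theorem. ∎

*Proof of Corollary 2.6.* The lower bound follows from Theorem 2.5, since $cp>1/L$. For the upper bound, note that $\varepsilon_{\rm trunc}\le\tau$ on $\mathcal S_d$, and that

$$\nu(\Gamma_k)^2=\max_iw_k(i)^2\sum_jw_k(j)^2\le2\Lambda^2 .$$

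In the tolerant version, the perturbation adds at most $2\sqrt2\,\tau\Lambda$ to (9), so Theorem 2.2 still holds.

In the thresholded version, take $\theta_k=\theta=C\tau(\Lambda+\sqrt S)$ and use $M_k$ in place of $R_k$. For large $C$, Lemma 4.3 shows that this threshold is admissible, and that $\|\Gamma_k(X+b)\|\le\theta/2$ for all $k$ with probability $1-1/(2L)$. On this event Weyl's inequality gives $\operatorname{rank}M_k\le d$, so $\|D_k\|_{\mathsf F}\le\frac32\sqrt{2d}\,\theta$. The rest of the proof of Theorem 2.2 is unchanged. ∎

## 5 Open problems

**Dependence on the order.** Our bounds match in $L$ for fixed $d$. What is the optimal joint dependence on $d$, $K$ and $L$?

**Lifts of higher rank.** For a single map with $\operatorname{rank}G(z)\le K$, Remark 2 gives attenuation exponent $1/(8K)$. For $K$ separate lifts, Theorem 2.7 gives $1/(4K)$. Does the larger exponent hold in general?

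**Exact truncation at fixed rank.** Does Theorem 2.5 hold, with neither thresholds nor tolerance, for every estimator that is linear in $y$ and in $K$ exact rank-$d$ truncations?

**Regression on past outputs.** N4SID and related methods take the SVD of a matrix that depends nonlinearly on the outputs, so it is not a lift. Is there an analogue of Lemma 4.1 for such matrices?

## A Norm of weighted Hankel noise

*Proof of Lemma 4.3.* We first treat an unweighted block Hankel matrix $H$ built from $X$, with $m$ block rows and $n\ge m$ block columns. The scalar case of this estimate is in [Ada10].

Split the block columns into $q\le2n/m$ consecutive groups of size $m$, the last possibly shorter. Each group involves at most $2m-1$ consecutive values $X(t)$, and each value occurs in at most two groups. Let $h_r$ be the matrix polynomial whose coefficients are the values in group $r$.

After its columns are reversed, each group embeds in a block circulant of order $2m$, using the same rows for all groups. The discrete Fourier transform block-diagonalizes these circulants simultaneously, so

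$$\|H\|\le\max_{\zeta^{2m}=1}\big\|[\,h_1(\zeta)\ \cdots\ h_q(\zeta)\,]\big\| .$$

Fix $\zeta$ and unit vectors $\mathbf p$ and $\mathbf q=(\mathbf q_r)_r$. The sum $\sum_r\mathbf p^*h_r(\zeta)\mathbf q_r$ is a linear form in $X$ whose coefficients have squared norm at most $2\sum_r2m\|\mathbf q_r\|^2=4m$. Its real and imaginary parts are therefore Gaussian with variance at most $4m$. Take a union bound over $\zeta$ and over $1/4$-nets of the unit spheres of $\mathbb C^{d_y}$ and $\mathbb C^{qd_u}$. With probability $1-\delta'$,

$$\|H\|\le C\sqrt{m\big(d_y+qd_u+\log(2m/\delta')\big)}\le C\Big(\sqrt{n(d_u+d_y)}+\sqrt{m\log(2m/\delta')}\Big).\tag{10}$$

Transposition handles matrices with more block rows than block columns.

Now fix $k$ and write $\ell=\ell_{k-1}$. Partition the indices up to $\ell_k$ into $B_0=[1,\ell]$ and $B_r=(2^{r-1}\ell,2^r\ell]$, where $2^r\le2\Lambda^4$. The set $B_r$ has at most $2^r\ell$ indices, and $w_k\le(2^{r-1}\ell)^{-1/4}$ on it.

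Apply (10) with $\delta'=\delta/(CS^3)$ to all pairs of blocks and all $k$. With probability $1-\delta$, every $(r,r')$ block of every $\Gamma_k(X)$ has norm at most

$$C\Big(2^{|r-r'|/4}\sqrt{d_u+d_y}+2^{-|r-r'|/4}\sqrt{\log(L/\delta)}\Big).$$

The norm of $\Gamma_k(X)$ is at most the largest row sum of this symmetric array of bounds. Summing the two geometric series proves the lemma. ∎

## B Standard facts

For background on the first two facts, see [Gar81].

**Fact B.1 (harmonic functions).** A positive harmonic function on $\mathbb D$ changes by a factor of at most $e^r$ between points at hyperbolic distance $r$ (Harnack's inequality). Brownian motion in the unit half-disc, started on the axis of symmetry at distance $r$ from the diameter, exits through the arc with probability $\frac4\pi\arctan r\le2r$.

**Fact B.2 (Carleson embedding).** Let $\lambda$ be a measure on $\mathbb D$ that gives mass at most $b\ell$ to every box $\{1-|z|\le\ell,\ |\arg z-\omega|\le\ell\}$. Then

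$$\int\Big|\sum_{t\ge0}f_tz^t\Big|^2d\lambda(z)\le Cb\sum_t|f_t|^2 .$$

**Fact B.3 (Gaussian lower tail).** A centered Gaussian vector $V$ satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. By the Paley–Zygmund inequality, $\mathbb P\big(\|V\|^2\ge\frac12\mathbb E\|V\|^2\big)\ge\frac1{12}$.
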